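\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\setlist[enumerate]{label=(\arabic*)}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_{+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{^{\mathrm{t}}}
\newcommand{\Z}{Z_{(n)}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\nn}[1]{\lVert#1\rVert}
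\newcommand{\toinp}{\xrightarrow{\ \PP\ }}
\newcommand{\toind}{\xrightarrow{\ \mathrm{d}\ }}

\title{A short asymptotic analysis of truncated-ML covariance parameter estimators based on monotonicity of information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Gaussian random field with compactly supported covariance function, observed on a randomly perturbed grid. Furrer and Hediger state that ML estimators remain consistent and asymptotically normal when the covariance function is replaced by a uniform approximation. We give a short, self-contained treatment. Kullback-Leibler divergence and Fisher information grow with the set of observation points and are additive over distant sets. One lemma, built on these two facts, replaces the limit theorems for random matrices used in earlier proofs. Consistency follows under the original hypotheses. The normality statement turns out to be false under those hypotheses, and we prove it in every case in which it is true: it holds if and only if the true parameter is an interior point and the bias of the normalized score is $o_{\PP}(n^{-1/2})$. After centering at the pseudo-true parameter, no condition on the bias is needed.\\[2mm]
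\emph{Keywords:} Gaussian random fields, covariance approximations, increasing-domain asymptotics, Fisher information, superadditivity.
\end{abstract}

\section{Introduction}

\subsection{On increasing-domain asymptotics}

When observation points keep a minimal distance from each other, maximum likelihood (ML) estimators of covariance parameters typically converge at rate $n^{-1/2}$ and have a Gaussian limit. This goes back to Mardia and Marshall \cite{MM}, whose hypotheses concern the sequence of covariance matrices. For randomly perturbed grids, Bachoc \cite{B14} obtained the same conclusion from hypotheses on the covariance function alone. Furrer and Hediger \cite{FH} adopt this sampling scheme for compactly supported covariance functions, such as the generalized Wendland family. Since these can be expensive to evaluate, they insert an approximation into the likelihood and call the resulting estimators truncated-ML estimators. Their main result consists of consistency (Theorem~5.2) and asymptotic normality (Theorem~5.4). All our references to statements in \cite{FH} are to the arXiv text.

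\subsection{Motivation}\label{sec:motivation}

The main difficulty is to show that the information per observation stabilizes at a positive value, although it depends on the inverse of a large random matrix. The proof in \cite{FH} takes four steps from \cite{B14} for this purpose (see Propositions~3.1--3.3 and~D.7 there):
\begin{itemize}
\item a lower bound for the Kullback-Leibler divergence by a Frobenius distance;
\item a law of large numbers for that distance, uniform in the parameter;
\item a limit theorem for traces of products of random covariance matrices, their inverses and their derivatives;
\item a separate argument that the limiting Fisher information is positive-definite.
\end{itemize}
These are combined with a uniform law of large numbers for the likelihood. The shortest account of this method known to us is \cite[Section~3]{B20}. It sketches the case of the exact likelihood, takes the Frobenius lower bounds as hypotheses, and does not prove that the information converges.

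\subsection{Framework and contribution}

We work under the hypotheses of \cite{FH} and replace all four steps by Lemma~\ref{lem:rate}. Discarding observations can only lose information. If we discard corridors as wide as the support of the covariance function, the remaining blocks are independent and identically distributed. It follows that the information per observation converges to a \emph{supremum} over finite cubes, and a supremum is positive as soon as one of its terms is. The argument is the same for the divergence and for the Fisher information. It never approximates an inverse matrix by blocks, and its only limit theorem is the i.i.d.\ law of large numbers at a fixed parameter. The remaining steps are proved in full as well; no result of \cite{FH}, \cite{B14} or \cite{B20} is used.

Theorem~\ref{thm:cons} contains the consistency theorem of \cite{FH}. Their normality theorem cannot be proved as stated. It allows the true parameter to lie on the boundary and, more importantly, it allows the approximation to converge arbitrarily slowly. Example~\ref{ex:counter} is a counterexample with an interior parameter. Theorem~\ref{thm:norm} keeps the original hypotheses and gives a necessary and sufficient condition for the original conclusion.

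Several ideas are borrowed. Superadditivity is the classical route to specific relative entropy (see \cite[Chapter~15]{Geo}), and matching a one-sided bound with a bound on means is familiar from subadditive ergodic theory \cite{Kin}. Cutting the grid into cubes also underlies the trace limits of \cite{B14}. The eigenvalue bound in Lemma~\ref{lem:eig} is known (\cite[Proposition~D.4]{B14}, \cite{BF}); we prove it by a form of Ingham's method (see \cite{KL}). The covering argument for consistency is Wald's \cite{Wald}, while the Taylor expansion and the diagonalization of quadratic forms are standard, as in \cite{B20}. Ogden \cite[Theorem~2]{Og} gave a sufficient rate condition on the score for general approximate likelihoods, and centering at a pseudo-true parameter comes from the theory of misspecified models \cite{White}.

\subsection{Structure of the article}

Sections~\ref{sec:context} and~\ref{sec:reg} describe the model and the hypotheses. Section~\ref{sec:rates} states the key lemma and Section~\ref{sec:main} the main results. Section~\ref{sec:ex} treats nugget effects, including the counterexample, and Section~\ref{sec:disc} concludes. Two auxiliary lemmas are stated in Appendix~\ref{app:support}, and Appendix~\ref{app:proofs} contains the proofs.

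\section{Context}\label{sec:context}

\subsection{Primary notation}

We write $\nn{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $|\cdot|_\infty$ for the maximum norm of a vector, and $\nn{\cdot}_\infty$ for the supremum norm of a function on $\R^d$. The relation $A\succeq B$ means that $A-B$ is positive semi-definite. Derivatives $\partial_j$ and $\partial^\alpha$ act on the parameter $\theta$, and $|\alpha|\geq0$ is the order of $\partial^\alpha$. The letter $M$ denotes positive deterministic constants which may change from line to line. They do not depend on $n$, on $\theta$ or on the observation points. Unless stated otherwise, limits are taken as $n\to\infty$.

\subsection{Random sampling scheme}

Fix $\tau\in[0,1/2)$. Let $X_v$, $v\in\N^d$, be i.i.d.\ random vectors in $[-1,1]^d$ with a strictly positive density on that cube. The observation points are
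\[
S_v\coloneqq v+\tau X_v,\qquad S\coloneqq(S_v)_{v\in\N^d}.
\]
Any two of them are at least $1-2\tau$ apart. The sites are enumerated as $v_1,v_2,\dotsc$ in such a way that the sets $V_n\coloneqq\{v_1,\dotsc,v_n\}$ satisfy
\[
V_{k^d}=C_k\coloneqq\{1,\dotsc,k\}^d,\qquad k\in\N.
\]
For an even function $g$ on $\R^d$ and a finite set $V\subset\N^d$, define the symmetric random matrix
\[
[g]_V\coloneqq[g(S_v-S_w)]_{v,w\in V}.
\]

Let $\{c_\theta\colon\theta\in\Theta\}$ be a family of stationary covariance functions, where $\Theta\subset\R^p$ is compact and convex. Let $Z$ be a jointly measurable, centered Gaussian field, independent of $S$, with covariance function $c_{\theta_0}$ for some $\theta_0\in\Theta$. The data are $\Z\coloneqq(Z(S_v))_{v\in V_n}$. We suppress $n$ in the notation $\Sigma_\theta\coloneqq[c_\theta]_{V_n}$ and $\Sigma_0\coloneqq\Sigma_{\theta_0}$. Given $S$, the vector $\Z$ has law $\mathcal{N}(0,\Sigma_0)$.

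\section{Regularity conditions}\label{sec:reg}

The first two assumptions depend on an order $q$. As in \cite{FH}, we use $q=1$ for consistency and $q=3$ for normality.

\begin{assumption}[Covariance functions]\label{a:c}~
\begin{enumerate}
\item The partial derivatives of $\theta\mapsto c_\theta(s)$ exist up to order $q$. There are $R\in\N$ and $L<\infty$ such that, for $\theta\in\Theta$ and $|\alpha|\leq q$, the function $\partial^\alpha c_\theta$ is bounded by $L$ in absolute value and vanishes for $\nn{s}>R$.
\item We have $c_\theta(s)=\int_{\R^d}\hat c_\theta(f)e^{\ii\langle f,s\rangle}\,df$, where $\hat c_\theta(f)$ is strictly positive and jointly continuous in $(\theta,f)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Covariance approximations]\label{a:approx}
The functions $\tilde c_{m,\theta}\colon\R^d\to\R$, $m\in\N$, are even and Borel measurable, and they satisfy (1) of Assumption~\ref{a:c} with the same $R$ and $L$. For $|\alpha|<q$,
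\[
\sup_{\theta\in\Theta}\nn{\partial^\alpha\tilde c_{m,\theta}-\partial^\alpha c_\theta}_\infty\to0\qquad\text{as }m\to\infty.
\]
\end{assumption}

Derivatives on $\Theta$ have their usual meaning, so that the mean value inequality holds along segments of $\Theta$. We fix positive integers $r(n)\to\infty$ and put $\tS_\theta\coloneqq[\tilde c_{r(n),\theta}]_{V_n}$.

If $\tau=0$, we call a function $g$ \emph{negligible} when it vanishes on $\mathbb{Z}^d$. If $\tau>0$, we call it negligible when $g(0)=0$ and $g=0$ almost everywhere on $D_\tau\coloneqq\bigcup_{z\in\mathbb{Z}^d\setminus\{0\}}(z+[-2\tau,2\tau]^d)$.

\begin{assumption}[Global identifiability]\label{a:glob}
For $\theta\neq\theta_0$, the function $c_\theta-c_{\theta_0}$ is not negligible.
\end{assumption}

\begin{assumption}[Local identifiability]\label{a:loc}
For $a\in\R^p\setminus\{0\}$, the function $\dot c_a\coloneqq\sum_ja_j\partial_jc_{\theta_0}$ is not negligible.
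\end{assumption}

\begin{remark}
These are Assumptions~3.1, 3.2, 5.1 and~5.2 of \cite{FH}, with their constants merged into $R$ and $L$. The only difference is that \cite{FH} also requires convergence in Assumption~\ref{a:approx} for $|\alpha|=q$.
\end{remark}

\section{Covariance matrices and information rates}\label{sec:rates}

\begin{lemma}\label{lem:eig}
Under Assumption~\ref{a:c} with $q=1$, there is a deterministic $\lambda>0$ such that $\lambda\Id\preceq[c_\theta]_V\preceq M\Id$ for all $\theta$, all finite $V$ and all realizations of $S$. If Assumption~\ref{a:approx} also holds with $q=1$, there is a deterministic $N$ such that $\tS_\theta\succeq(\lambda/2)\Id$ for all $\theta$ and $n\geq N$.
\end{lemma}

Given $S$, the observations indexed by $V$ have Kullback-Leibler divergence and Fisher information
\begin{align*}
K_\theta(V)&\coloneqq\operatorname{KL}\big(\mathcal{N}(0,[c_{\theta_0}]_V)\,\big\|\,\mathcal{N}(0,[c_\theta]_V)\big)\\
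&\phantom{:}=\tfrac12\big(\log\det[c_\theta]_V-\log\det[c_{\theta_0}]_V+\tr([c_\theta]_V^{-1}[c_{\theta_0}]_V)-|V|\big),\\
\FI(V)_{ij}&\coloneqq\tfrac12\tr\big([c_{\theta_0}]_V^{-1}[\partial_ic_{\theta_0}]_V[c_{\theta_0}]_V^{-1}[\partial_jc_{\theta_0}]_V\big).
\end{align*}

\begin{lemma}\label{lem:rate}
Let Assumption~\ref{a:c} hold with $q=1$. Let $(F,g)$ be either $(K_\theta,\,c_\theta-c_{\theta_0})$ for some $\theta\in\Theta$, or $(a\tp\FI a,\,\dot c_a)$ for some $a\in\R^p$. Then
\[
\frac{F(V_n)}{n}\xrightarrow{\ L^1\ }\gamma\coloneqq\sup_{k\in\N}\frac{\E F(C_k)}{(k+R)^d}<\infty,
\]
and $\gamma>0$ unless $g$ is negligible.
\end{lemma}

Thus $K_\theta(V_n)/n$ converges in probability to a constant $\kappa_\theta$, which under Assumption~\ref{a:glob} is positive for $\theta\neq\theta_0$. By polarization,
\begin{equation}\label{eq:Lambda}
\FI(V_n)/n\toinp\Lambda
\end{equation}
for a deterministic symmetric matrix $\Lambda$, which under Assumption~\ref{a:loc} is positive-definite.

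\section{Truncated-ML estimators}\label{sec:main}

For $n\geq N$ and an $n\times n$ matrix $T\succeq0$, define
\[
l_n(\theta;T)\coloneqq\frac1n\log\det\Sigma_\theta+\frac1n\tr(\Sigma_\theta^{-1}T),\qquad
W_{j,\theta}\coloneqq\Sigma_\theta^{-1}(\partial_j\Sigma_\theta)\Sigma_\theta^{-1}.
\]
Define $\tilde l_n(\theta;T)$ and $\tW_{j,\theta}$ in the same way from $\tS_\theta$. Differentiation gives
\begin{equation}\label{eq:score}
\partial_j\tilde l_n(\theta;T)=\frac1n\tr\big(\tW_{j,\theta}(\tS_\theta-T)\big),
\end{equation}
and likewise without tildes. We omit the argument $T$ when $T=\Z\Z\tp$.

A \emph{truncated-ML estimator} $\hat\theta_n$ is any measurable minimizer of $\tilde l_n$ over $\Theta$. The criterion in \cite{FH} is written with the pseudoinverse and the product of the positive eigenvalues of $\tS_\theta$. By Lemma~\ref{lem:eig}, it equals $\tilde l_n$ for $n\geq N$, and we consider only such $n$.

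The conditional mean of $\tilde l_n(\theta)$ given $S$ is $\tilde l_n(\theta;\Sigma_0)$. A \emph{pseudo-true parameter} $\theta_n^*$ is an $S$-measurable minimizer of this continuous function, for instance the lexicographically smallest one. The \emph{score bias} is
\[
b_n(\theta)\coloneqq\nabla\tilde l_n(\theta;\Sigma_0)=\Big(\frac1n\tr\big(\tW_{j,\theta}(\tS_\theta-\Sigma_0)\big)\Big)_{j=1}^p.
\]
Finally, let $G_n(\theta)$ and $\widetilde G_n(\theta)$ be the gradients of $l_n$ and $\tilde l_n$, centered by their conditional means under the parameter $\theta$. By \eqref{eq:score},
\begin{equation}\label{eq:G}
G_n=\nabla l_n,\qquad\widetilde G_n(\theta)=\Big(\frac1n\tr\big(\tW_{j,\theta}(\Sigma_\theta-\Z\Z\tp)\big)\Big)_{j=1}^p.
\end{equation}
Their Jacobian matrices are denoted by $J_{G_n}$ and $J_{\widetilde G_n}$.

\subsection{Consistency and asymptotic normality}

\begin{theorem}\label{thm:cons}
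Let Assumptions~\ref{a:c} and~\ref{a:approx} hold with $q=1$, together with Assumption~\ref{a:glob}. Then $\hat\theta_n\toinp\theta_0$ and $\theta_n^*\toinp\theta_0$.
\end{theorem}

\begin{theorem}\label{thm:norm}
Let Assumptions~\ref{a:c} and~\ref{a:approx} hold with $q=3$, together with Assumptions~\ref{a:glob} and~\ref{a:loc}. Let $\Lambda$ be the deterministic positive-definite matrix in \eqref{eq:Lambda}.
\begin{enumerate}
\item Both $\frac12J_{G_n}(\theta_0)$ and $\frac12J_{\widetilde G_n}(\theta_0)$ converge in probability to $\Lambda$.
\item If $\theta_0$ is an interior point of $\Theta$, then $n^{1/2}(\hat\theta_n-\theta_n^*)\toind\mathcal{N}(0,\Lambda^{-1})$.
\item The convergence
\begin{equation}\label{eq:clt}
n^{1/2}(\hat\theta_n-\theta_0)\toind\mathcal{N}(0,\Lambda^{-1})
\end{equation}
holds if and only if $\theta_0$ is an interior point of $\Theta$ and $n^{1/2}b_n(\theta_0)\toinp0$.
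\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:norm}, suppose that $\theta_0$ is an interior point and that $\nn{\tilde c_{r(n),\theta_0}-c_{\theta_0}}_\infty=o(n^{-1/2})$. Then \eqref{eq:clt} holds. This includes the exact ML estimator, for which $\tilde c_{m,\theta}=c_\theta$.
\end{corollary}

The corollary asks for no rate on the derivatives. Every family satisfying Assumption~\ref{a:approx} meets its rate condition if $r(n)$ grows fast enough.

\begin{remark}
Theorem~5.4 of \cite{FH} asserts part (1) and, with no further condition, \eqref{eq:clt}. Its proof uses that $\hat\theta_n$ is a zero of the centered gradient, whereas an interior minimizer is a zero of the gradient itself. Our centering in \eqref{eq:G} follows Remark~5.3 of \cite{FH}, which identifies $J_{G_n}$ with the Hessian of $l_n$. If one centered under $\theta_0$ for every $\theta$, both Jacobians would tend to zero by Lemma~\ref{lem:quad}.
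\end{remark}

\section{Example of application: Vanishing nugget effects}\label{sec:ex}

Consider the approximation
\begin{equation}\label{eq:nugget}
\tilde c_{m,\theta}=c_\theta+\delta_m\mathbf{1}_{\{0\}},\qquad\delta_m\to0,
\end{equation}
from \cite[Example~6.4]{FH}. Its derivatives of positive order equal those of $c_\theta$. Hence, under Assumption~\ref{a:c}, it satisfies all conditions that \cite{FH} places on approximations.

\begin{example}[Failure of \eqref{eq:clt}]\label{ex:counter}
Take $d=p=1$, $\tau=0$, $\Theta=[1,3]$, $\theta_0=2$ and $c_\theta(s)=\theta(1-|s|)_+^2$. The spectral density is $2\theta(f-\sin f)/(\pi f^3)$, with value $\theta/(3\pi)$ at zero. It is continuous, integrable and strictly positive. Since also $c_\theta(0)=\theta$, Assumptions~\ref{a:c}, \ref{a:glob} and~\ref{a:loc} hold. Use \eqref{eq:nugget} with $\delta_m=m^{-1/4}$ and $r(n)=n$. The observations are i.i.d.\ $\mathcal{N}(0,2)$, and
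\[
\tilde l_n(\theta)=\log(\theta+n^{-1/4})+\frac{\nn{\Z}^2/n}{\theta+n^{-1/4}}.
\]
So $\hat\theta_n$ is the point of $[1,3]$ nearest to $\nn{\Z}^2/n-n^{-1/4}$. Therefore $n^{1/2}(\hat\theta_n-\theta_0)=-n^{1/4}+O_{\PP}(1)$, which is not tight.
\end{example}

The same effect occurs whenever a variance is estimated. In particular, Proposition~6.9 of \cite{FH} on generalized Wendland functions needs the following rate.

\begin{proposition}\label{prop:nugget}
In the setting of Theorem~\ref{thm:norm}, let $\theta_0$ be an interior point and let $c_\theta=\sigma^2\phi_\beta$ with $\theta=(\sigma^2,\beta)$. For the approximation \eqref{eq:nugget}, the convergence \eqref{eq:clt} holds if and only if $n^{1/2}\delta_{r(n)}\to0$.
\end{proposition}

\section{Discussion and outlook}\label{sec:disc}

At an interior parameter, a uniform covariance approximation leaves the limiting fluctuations of the ML estimator unchanged and moves their center from $\theta_0$ to $\theta_n^*$. The score bias decides whether this shift is visible at scale $n^{-1/2}$.

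The brevity of the proof comes from compact support, which makes information exactly additive over separated blocks. The method of \cite{B14} is longer, but it also covers polynomially decaying covariance functions and cross validation. Extending Lemma~\ref{lem:rate} to polynomial decay would require a bound on the defect of additivity in terms of the corridor width.

\appendix

\section{Supporting results}\label{app:support}

In both lemmas, Assumptions~\ref{a:c} and~\ref{a:approx} hold with $q\in\{1,3\}$, and $n\geq N$. The first lemma controls the approximation and a change of parameter at the same time. Put
\[
\varepsilon_n\coloneqq\max_{|\alpha|<q}\sup_{\theta\in\Theta}\nn{\partial^\alpha\tilde c_{r(n),\theta}-\partial^\alpha c_\theta}_\infty,
\]
so that $\varepsilon_n\to0$.

\begin{lemma}\label{lem:stab}
Let $\theta,\theta'\in\Theta$ and $\eta\coloneqq\varepsilon_n+\nn{\theta'-\theta}$.
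\begin{enumerate}
\item Let $P_\theta$ be a fixed noncommutative polynomial in $\Sigma_\theta^{-1}$ and the matrices $\partial^\alpha\Sigma_\theta$, $|\alpha|<q$. Let $\widetilde P_\theta$ be the same expression formed from $\tS_\theta$. Then
\[
\nn{P_\theta}\leq M,\qquad\nn{\widetilde P_\theta}\leq M,\qquad\nn{\widetilde P_{\theta'}-P_\theta}\leq M\eta.
\]
\item For $|\alpha|<q$ and every $T\succeq0$,
\[
|\partial^\alpha\tilde l_n(\theta';T)-\partial^\alpha l_n(\theta;T)|\leq M\eta\,(1+n^{-1}\tr T).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:quad}
Put $Q_n(A)\coloneqq n^{-1}\tr\big(A(\Sigma_0-\Z\Z\tp)\big)$. Let $A_n$ be symmetric $S$-measurable matrices with $\nn{A_n}\leq M$. Then $Q_n(A_n)\toinp0$ and, uniformly in $S$,
\[
\E\big[\exp\big(\ii n^{1/2}Q_n(A_n)\big)\,\big|\,S\big]=\exp\big(-n^{-1}\tr((A_n\Sigma_0)^2)\big)+O(n^{-1/2}).
\]
In particular, taking $A_n=\Id$, we have $\nn{\Z}^2/n\toinp c_{\theta_0}(0)$.
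\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of results in Section~\ref{sec:rates}}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
If $|v-w|_\infty>R$, then $\nn{S_v-S_w}\geq R+1-2\tau>R$. So if an even function $g$ vanishes for $\nn{s}>R$, each row of the symmetric matrix $[g]_V$ has at most $(2R+1)^d$ nonzero entries, and
\begin{equation}\label{eq:row}
\nn{[g]_V}\leq(2R+1)^d\nn{g}_\infty.
\end{equation}
This gives the upper bound.

For the lower bound, fix a smooth real function $h$ with $\int h^2=1$, supported in $\{\nn{s}<1/2-\tau\}$, and put $\rho^2\coloneqq2\int\nn{\nabla h}^2$. For a unit vector $x\in\R^V$, let $u\coloneqq\sum_vx_vh(\cdot-S_v)$. The summands have disjoint supports, so $\int u^2=1$ and $\int\nn{\nabla u}^2=\rho^2/2$. Let $\mathcal{F}$ be the unitary Fourier transform. By Plancherel's identity, $|\mathcal{F}u|^2$ is a probability density with second moment $\rho^2/2$. Markov's inequality gives
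\begin{align*}
\frac12\leq\int_{\nn{f}\leq\rho}|\mathcal{F}u(f)|^2\,df
&=\int_{\nn{f}\leq\rho}|\mathcal{F}h(f)|^2\Big|\sum_vx_ve^{\ii\langle f,S_v\rangle}\Big|^2df\\
&\leq M\int_{\R^d}\hat c_\theta(f)\Big|\sum_vx_ve^{\ii\langle f,S_v\rangle}\Big|^2df=M\,x\tp[c_\theta]_Vx.
\end{align*}
Here $M$ is the maximum of $|\mathcal{F}h(f)|^2/\hat c_\theta(f)$ on the compact set $\Theta\times\{\nn{f}\leq\rho\}$. Take $\lambda=1/(2M)$. Finally, \eqref{eq:row} and Assumption~\ref{a:approx} give $\nn{\tS_\theta-\Sigma_\theta}\leq\lambda/2$ for large $n$, uniformly in $\theta$ and $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Both choices of $F$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $0\leq F(V)\leq M|V|$, and $F(V)=0$ only if $[g]_V=0$.
\item $F(V)\leq F(V')$ if $V\subset V'$.
\item $F(V\cup V')=F(V)+F(V')$ if $|v-w|_\infty>R$ for all $v\in V$, $w\in V'$.
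\item The values of $F$ on disjoint translates of a finite set are i.i.d.
\end{enumerate}
The upper bound in (a) follows from Lemma~\ref{lem:eig} and \eqref{eq:row}. In (c), all matrices involved are block diagonal. Property (d) holds because $F(V)$ depends only on the differences $S_v-S_w$ within $V$. For $K_\theta$, the remaining claims say that a divergence is nonnegative, vanishes only for equal laws, and does not increase on passing to marginals. For the Fisher information, let $(e_v)_{v\in V}$ be a basis of $\R^V$ which is orthonormal for the inner product $x\tp[c_{\theta_0}]_Vy$. Then $[c_{\theta_0}]_V^{-1}=\sum_ve_ve_v\tp$, so
\[
a\tp\FI(V)a=\frac12\sum_{v,w\in V}\big(e_v\tp[\dot c_a]_Ve_w\big)^2.
\]
This proves (a). Padding the $e_v$ with zeros and completing them to such a basis of $\R^{V'}$ only adds squares to the sum, which proves (b).

\emph{Convergence.} By (a), $\gamma$ is finite. Fix $k$ and put $\nu\coloneqq\lfloor n^{1/d}/(k+R)\rfloor$. The cubes $C_k+(k+R)z$, $z\in\{0,\dotsc,\nu-1\}^d$, lie in $V_n$ and are more than $R$ apart. By (b), (c), (d) and the strong law of large numbers,
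\[
\frac{F(V_n)}{n}\geq\frac1n\sum_zF\big(C_k+(k+R)z\big)\longrightarrow\frac{\E F(C_k)}{(k+R)^d}\qquad\text{a.s.}
\]
As $k$ is arbitrary, $Y_n\coloneqq F(V_n)/n-\gamma$ satisfies $\liminf Y_n\geq0$ almost surely. Its negative part $Y_n^-$ is at most $\gamma$, so $\E Y_n^-\to0$. Now take $k=\lceil n^{1/d}\rceil$. By (b) and the definition of $\gamma$,
\[
\E F(V_n)\leq\E F(C_k)\leq\gamma(k+R)^d=\gamma n+o(n).
\]
Thus $\limsup\E Y_n\leq0$, and $\E|Y_n|=\E Y_n+2\E Y_n^-\to0$.

\emph{Positivity.} If $\gamma=0$, then $F(C_k)=0$ almost surely for every $k$. By (a), $g(S_v-S_w)=0$ almost surely for all $v,w\in\N^d$. For $\tau=0$, this says that $g$ vanishes on $\mathbb{Z}^d$. For $\tau>0$, the choice $v=w$ gives $g(0)=0$. If $v\neq w$, then $S_v-S_w$ has a positive density on $v-w+(-2\tau,2\tau)^d$, so $g=0$ almost everywhere on $D_\tau$. In both cases $g$ is negligible.
\end{proof}

\subsection{Proof of results in Appendix~\ref{app:support}}

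\begin{proof}[Proof of Lemma~\ref{lem:stab}]
For $P_\theta=\partial^\alpha\Sigma_\theta$, part (1) follows from \eqref{eq:row} and the mean value inequality on the convex set $\Theta$. For $P_\theta=\Sigma_\theta^{-1}$, it follows from Lemma~\ref{lem:eig} and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. The three bounds are preserved by sums and products.

For (2), Weyl's inequality shows that the ordered eigenvalues of $\tS_{\theta'}$ and $\Sigma_\theta$ differ by at most $M\eta$. All of them are at least $\lambda/2$, so the log-determinants differ by at most $Mn\eta$. By \eqref{eq:score} and $\partial_j\Sigma_\theta^{-1}=-W_{j,\theta}$, every other term of $\partial^\alpha l_n(\theta;T)$ has the form $n^{-1}\tr P_\theta$ or $n^{-1}\tr(P_\theta T)$, with $P_\theta$ as in (1). The corresponding term of $\partial^\alpha\tilde l_n(\theta';T)$ has $\widetilde P_{\theta'}$ in its place. Conclude by (1) and the bounds $|\tr A|\leq n\nn{A}$ and $|\tr(AT)|\leq\nn{A}\tr T$.
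\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Let $\mu_1,\dotsc,\mu_n$ be the eigenvalues of $\Sigma_0^{1/2}A_n\Sigma_0^{1/2}$. Then $|\mu_j|\leq M$ and $\sum_j\mu_j^2=\tr((A_n\Sigma_0)^2)$. Given $S$, the variable $nQ_n(A_n)$ has the law of $\sum_j\mu_j(1-\xi_j^2)$ with independent standard normal $\xi_j$. Hence $\E[Q_n(A_n)^2]\leq M/n$. Moreover,
\[
\E e^{\ii t(1-\xi_j^2)}=e^{\ii t}(1+2\ii t)^{-1/2}=\exp\big(-t^2+O(|t|^3)\big)\qquad\text{as }t\to0.
\]
Put $t=n^{-1/2}\mu_j$ and multiply over $j$.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $(T,t_n)$ be either $(\Z\Z\tp,\hat\theta_n)$ or $(\Sigma_0,\theta_n^*)$. Fix $\theta\neq\theta_0$. By Lemmas~\ref{lem:rate} and~\ref{lem:quad},
\[
l_n(\theta;T)-l_n(\theta_0;T)=\frac2nK_\theta(V_n)+\frac1n\tr\big((\Sigma_\theta^{-1}-\Sigma_0^{-1})(T-\Sigma_0)\big)\toinp2\kappa_\theta>0.
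\]
With probability tending to one, $n^{-1}\tr T\leq L+1$. On that event, the minimizing property of $t_n$ and Lemma~\ref{lem:stab}(2) give
\begin{align*}
l_n(\theta;T)-l_n(\theta_0;T)&\leq\big(l_n(\theta;T)-\tilde l_n(t_n;T)\big)+\big(\tilde l_n(\theta_0;T)-l_n(\theta_0;T)\big)\\
&\leq M\big(\varepsilon_n+\nn{t_n-\theta}\big).
\end{align*}
Hence $\PP(\nn{t_n-\theta}<\kappa_\theta/M)\to0$. For each $\delta>0$, finitely many of these open balls cover the compact set $\{\theta\in\Theta\colon\nn{\theta-\theta_0}\geq\delta\}$. Therefore $\PP(\nn{t_n-\theta_0}\geq\delta)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
\emph{The Jacobians.} Differentiating \eqref{eq:G} gives
\[
J_{\widetilde G_n}(\theta_0)_{ji}=\frac1n\tr\big(\tW_{j,\theta_0}\,\partial_i\Sigma_{\theta_0}\big)+Q_n(\partial_i\tW_{j,\theta_0}).
\]
By Lemma~\ref{lem:stab}(1), the first term is $2\FI(V_n)_{ji}/n+O(\varepsilon_n)$, and $\nn{\partial_i\tW_{j,\theta_0}}\leq M$. So \eqref{eq:Lambda} and Lemma~\ref{lem:quad} give $J_{\widetilde G_n}(\theta_0)\toinp2\Lambda$. The special case $\tilde c_{m,\theta}=c_\theta$ reads
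\begin{equation}\label{eq:hess}
J_{G_n}(\theta_0)=\nabla^2l_n(\theta_0)\toinp2\Lambda.
\end{equation}
This proves (1).

\emph{The boundary.} If $\theta_0$ is not an interior point of the convex set $\Theta$, there is $a\neq0$ with $\langle a,\theta-\theta_0\rangle\geq0$ on $\Theta$. Then $n^{1/2}\langle a,\hat\theta_n-\theta_0\rangle\geq0$, which rules out \eqref{eq:clt}. From now on, $\theta_0$ is an interior point.

\emph{The score.} Let $t_n$ be either $\theta_0$ or $\theta_n^*$. In both cases $t_n$ is $S$-measurable and $t_n\toinp\theta_0$. Put $\Gamma_n\coloneqq n^{1/2}\nabla\tilde l_n(t_n)$. For $a\in\R^p$, \eqref{eq:score} gives
\[
\langle a,\Gamma_n\rangle=n^{1/2}\langle a,b_n(t_n)\rangle+n^{1/2}Q_n(A_n),\qquad A_n\coloneqq\sum_ja_j\tW_{j,t_n}.
\]
By Lemma~\ref{lem:stab}(1), $A_n$ is bounded and $\nn{A_n-\sum_ja_jW_{j,\theta_0}}\toinp0$. Therefore
\[
n^{-1}\tr((A_n\Sigma_0)^2)=2a\tp\FI(V_n)a/n+o_{\PP}(1)\toinp2a\tp\Lambda a.
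\]
Since $b_n(t_n)$ is $S$-measurable, conditioning on $S$, Lemma~\ref{lem:quad} and bounded convergence yield
\[
\E e^{\ii\langle a,\Gamma_n\rangle}=e^{-2a\tp\Lambda a}\;\E e^{\ii\langle a,\,n^{1/2}b_n(t_n)\rangle}+o(1).
\]
By L\'evy's continuity theorem,
\begin{equation}\label{eq:iff}
\Gamma_n\toind\mathcal{N}(0,4\Lambda)\quad\Longleftrightarrow\quad n^{1/2}b_n(t_n)\toinp0.
\end{equation}

\emph{The estimator.} By Theorem~\ref{thm:cons}, with probability tending to one $\hat\theta_n$ is an interior point, so that $\nabla\tilde l_n(\hat\theta_n)=0$. On that event,
\[
\Gamma_n=-H_n\,n^{1/2}(\hat\theta_n-t_n),\qquad H_n\coloneqq\int_0^1\nabla^2\tilde l_n\big(t_n+y(\hat\theta_n-t_n)\big)\,dy.
\]
Lemma~\ref{lem:stab}(2) shows that
\[
\nn{H_n-\nabla^2l_n(\theta_0)}\leq M\big(\varepsilon_n+\nn{t_n-\theta_0}+\nn{\hat\theta_n-\theta_0}\big)\big(1+\nn{\Z}^2/n\big)\toinp0.
\]
By \eqref{eq:hess}, $H_n$ converges in probability to the invertible matrix $2\Lambda$. Slutsky's lemma, applied in both directions, turns \eqref{eq:iff} into
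\[
n^{1/2}(\hat\theta_n-t_n)\toind\mathcal{N}(0,\Lambda^{-1})\quad\Longleftrightarrow\quad n^{1/2}b_n(t_n)\toinp0.
\]
The choice $t_n=\theta_0$ proves (3). With probability tending to one, $\theta_n^*$ is an interior minimizer of $\tilde l_n(\cdot\,;\Sigma_0)$, and then $b_n(\theta_n^*)=0$. So the choice $t_n=\theta_n^*$ proves (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By Lemma~\ref{lem:stab}(1) and \eqref{eq:row}, we have $\nn{b_n(\theta_0)}\leq M\nn{\tilde c_{r(n),\theta_0}-c_{\theta_0}}_\infty$. Apply Theorem~\ref{thm:norm}(3).
\end{proof}

\subsection{Proof of results in Section~\ref{sec:ex}}

\begin{proof}[Proof of Proposition~\ref{prop:nugget}]
Sufficiency follows from Corollary~\ref{cor:rate}. For necessity, write $\theta_0=(\sigma_0^2,\beta_0)$. Then $\tS_{\theta_0}-\Sigma_0=\delta_{r(n)}\Id$ and $\partial_1\Sigma_{\theta_0}=\Sigma_0/\sigma_0^2$. The first coordinate of $b_n(\theta_0)$ is therefore
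\[
\delta_{r(n)}\cdot\frac{1}{n\sigma_0^2}\tr\big(\tS_{\theta_0}^{-1}\Sigma_0\tS_{\theta_0}^{-1}\big).
\]
By Lemma~\ref{lem:eig} and \eqref{eq:row}, the second factor is bounded below by a positive constant. Apply Theorem~\ref{thm:norm}(3).
\end{proof}

\end{document}
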